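# Sharp Dimension Thresholds for Reverse Data Processing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum channel obeys a reverse data processing inequality if it retains a fixed positive fraction of the relative entropy of every pair of states. Belzig, Gao, Smith and Wu showed that only unitary channels do so when the output dimension $d_B$ is at most the input dimension $d$, whereas erasure channels do so with $d_B=d+1$. We determine how large the output must be before erasure stops being the only mechanism. For $d_B\le 2d-2$, the optimal fraction equals the largest probability with which the channel can be reversed exactly. Among channels for which this probability is zero, and for $d\ge4$, the supremum of the fraction takes exactly the four values $0,\frac12,\frac23,1$, with jumps at $d_B=2d-1$, $3d-1$ and $4d-2$. We also find the values for $d=2,3$, and the first and last thresholds in the presence of a reference system of any dimension $k<d$. As an application, we obtain the sharp constant above which a reverse inequality for one use of a channel implies one for each tensor power.

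## 1 Introduction

The data processing inequality says that a quantum channel $\mathcal N$ cannot increase the relative entropy $D(\rho\|\sigma)=\operatorname{tr}\rho(\log\rho-\log\sigma)$. How much of it must survive is measured by the *expansion coefficient*
$$
\check\eta_{\mathcal N}=\inf_{\rho\ne\sigma,\ \operatorname{supp}\rho\subseteq\operatorname{supp}\sigma}\frac{D(\mathcal N(\rho)\|\mathcal N(\sigma))}{D(\rho\|\sigma)} .
$$
If $\check\eta_{\mathcal N}>0$, the channel satisfies a *reverse data processing inequality*. Throughout, $d\ge2$ is the input dimension and $d_B$ is the output dimension.

Belzig, Gao, Smith and Wu [1, Theorem 3.1] proved a no-go theorem: if $d_B\le d$, then $\check\eta_{\mathcal N}=0$ unless $\mathcal N$ is unitary. They also observed that the statement fails for larger outputs because of erasure channels. Their observation applies to every channel that can be degraded to an erasure channel. Let
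$$
p(\mathcal N)=\max\{p:\ \mathcal R\circ\mathcal N=p\cdot\mathrm{id}\text{ for some completely positive, trace non-increasing }\mathcal R\}.
$$
Then $\check\eta_{\mathcal N}\ge p(\mathcal N)$. We call $\mathcal N$ *probabilistically reversible* if $p(\mathcal N)>0$.

In this work we ask how far the no-go theorem extends once this mechanism is accounted for. It turns out to hold up to almost twice the dimension, in the form of an identity.

**Theorem 1.1** (cf. Theorem 3.1). *If $d_B\le 2d-2$, then $\check\eta_{\mathcal N}=p(\mathcal N)$.*

At $d_B=2d-1$ a channel can obey a reverse inequality although every attempt to reverse it exactly fails. To quantify this, let $\mathrm{id}_k$ be the identity channel on $\mathbb C^k$ and put
$$
\kappa_k(d,b)=\sup\{\check\eta_{\mathrm{id}_k\otimes\mathcal N}:\ \mathcal N\text{ has input dimension }d,\ d_B\le b,\ p(\mathcal N)=0\}.
$$
The case $k=1$ has no reference system. Our main result determines it for all dimensions.

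**Theorem 1.2.** *The values of $\kappa_1(d,b)$ are as follows, and those below $1$ are attained.*

| | $b\le 2d-2$ | $2d-1\le b\le 3d-2$ | $3d-1\le b\le 4d-3$ | $b\ge 4d-2$ |
|---|---|---|---|---|
| $d=2$ | $0$ | $2/3$ | $2/3$ | $1$ |
| $d=3$ | $0$ | $1/2$ | $3/4$ | $1$ |
| $d\ge4$ | $0$ | $1/2$ | $2/3$ | $1$ |

The first entries of the last row suggest a gradual approach to $1$, with the value $1-1/m$ at $b=md-1$. Instead, a different family of channels appears at $b=4d-2$ and takes the supremum from $2/3$ directly to $1$. Both outer thresholds can also be located in the presence of a reference system.

**Theorem 1.3.** *Let $1\le k<d$ and $b_k=(k+1)d-1$. Then*
$$
\begin{cases}
\kappa_k(d,b)=0, & b<b_k,\\[2pt]
\dfrac1{k+1}\le\kappa_k(d,b)\le1-\dfrac1{5(k+1)^2}, & b_k\le b<(k+1)b_k,\\[6pt]
\kappa_k(d,b)=1, & b\ge(k+1)b_k .
\end{cases}
$$

Several papers have continued the study begun in [1]. Iyer, Wu, Belzig and Smith [2] extended the no-go theorem to monotone quantum $f$-divergences with operator convex $f$, under the same hypothesis $d_B\le d$. Hirche, George, Nuradha and Wilde [3] studied expansion coefficients with reference systems and noted that they inherit these vanishing results. Han and Li [4] computed the relative coefficients of amplitude damping channels. We are not aware of earlier results on the thresholds above.

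Our proofs use three known ingredients: the test states of [1], the integral formula for relative entropy [5, 6], and the criterion for probabilistic error correction of Kukulski, Pawela and Puchała [7]. These lead to a problem about locally linearly dependent spaces of operators [8, 9]. The number $2d-1$ has an analogue in the linearity theorem for proper holomorphic maps between balls [10, 11], where the Whitney map is the borderline example. A quadratic dependence on $k$ also occurs for $k$-reflexive operator spaces [12]. No results from [8–12] are used.

The argument has three parts.

1. **Dimension bounds.** We attach to each pure input a subspace of the environment, called its fibre. A reverse inequality needs all fibres to be non-zero, and probabilistic reversibility means that they share a non-zero vector. Fibres that move with the input cost output dimensions.
2. **Upper bounds.** Below $4d-2$ only two types of moving fibres exist. We bound the expansion coefficient for each type by limiting and averaging arguments on projective space.
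3. **Matching examples.** The middle values come from a single maximally entangled vector. The value $1$ comes from the variety of singular matrices, which spans the matrix space but can be squeezed arbitrarily close to a hyperplane.

Section 2 introduces fibres and two estimates for the expansion coefficient. Section 3 proves the dimension bounds and Theorem 1.1. Section 4 contains the upper bounds. Section 5 gives the examples and completes the proofs of Theorems 1.2 and 1.3. Section 6 applies the results to tensorization, and Section 7 lists open problems.

## 2 Preliminaries

### 2.1 Quantum channels and their fibres

All Hilbert spaces are finite dimensional and logarithms are natural. We write $[v]=|v\rangle\langle v|$, and $X_+$ is the positive part of a Hermitian operator $X$. A property holds *generically* if it holds on a non-empty Zariski-open set. Such sets are dense, and so are their finite intersections.

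Let $\mathcal N(\rho)=\sum_{i=1}^mK_i\rho K_i^\dagger$ be a channel from $A=\mathbb C^d$ to $B$. Put $E=\mathbb C^m$ and define
$$
W:B\to A\otimes E,\quad W\varphi=\sum_iK_i^\dagger\varphi\otimes|i\rangle,\qquad J=WW^\dagger,\qquad S=\operatorname{ran}W .
$$
Then $\mathcal N^\dagger(Z)=\operatorname{tr}_E(WZW^\dagger)$, so $\operatorname{tr}_EJ=I$. Clearly $\dim S\le d_B$. Since $W^\dagger W=\mathcal N(I)$, restricting $B$ to the support of $\mathcal N(I)$ makes $W$ injective, and we assume this from now on.

Conversely, every $J\ge0$ on $A\otimes E$ with $\operatorname{tr}_EJ=I$ comes from a channel with output dimension $\operatorname{rank}J$ and $\dim E$ Kraus operators. Indeed, take $B=\operatorname{ran}J$ and $W=J^{1/2}|_B$.

For $a\in A$ we define the *fibre* $F(a)$ and a positive operator $\omega(a)$ on $E$ by
$$
F(a)=\{e\in E:\ a\otimes e\in S\},\qquad \omega(a)=(\langle a|\otimes I)J(|a\rangle\otimes I).
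$$
Note that $\operatorname{tr}\omega(a)=\|a\|^2$. We also write
$$
F(a_1,\dots,a_j)=F(a_1)\cap\dots\cap F(a_j),\qquad E_0=\{e\in E:\ A\otimes e\subseteq S\}.
$$

For the channel $\mathrm{id}_k\otimes\mathcal N$, the objects $J$ and $S$ become $I\otimes J$ and $\mathbb C^k\otimes S$. Its fibre at $\sum_i|i\rangle\otimes a_i$ is $F(a_1,\dots,a_k)$. Fixing the input of one tensor factor shows that $\check\eta_{\mathcal M\otimes\mathcal N}\le\check\eta_{\mathcal N}$ for every channel $\mathcal M$.

### 2.2 Probabilistically reversible channels

Suppose $\mathcal R\circ\mathcal N=p\cdot\mathrm{id}$. Adding a failure flag to $\mathcal R$ degrades $\mathcal N$ to an erasure channel, which multiplies relative entropy by $p$. Reversal maps can also be tensored. Hence
$$
\check\eta_{\mathcal N}\ge p(\mathcal N),\qquad p(\mathcal M\otimes\mathcal N)\ge p(\mathcal M)\,p(\mathcal N).\tag{1}
$$
The following is the criterion of [7, Theorem 1] for the trivial encoding, in our notation.

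**Lemma 2.1.** *We have $p(\mathcal N)>0$ if and only if $E_0\ne0$. If $e\in E_0$ is a unit vector and $G:A\to B$ is defined by $WGa=a\otimes e$, then $p(\mathcal N)\ge\|G\|^{-2}$.*

*Proof.* The definition of $G$ says that $K_i^\dagger G=\langle i|e\rangle I$. Thus $G^\dagger\mathcal N(\rho)G=\rho$, and we may take $\mathcal R(X)=G^\dagger XG/\|G\|^2$.

Conversely, let $\mathcal R\circ\mathcal N=p\cdot\mathrm{id}$ with $p>0$. All Kraus operators of this map are scalar. So $\mathcal R$ has a Kraus operator $G^\dagger$ for which the $G^\dagger K_i$ are scalar and not all zero. Then $WGa=a\otimes e$ for all $a$ and a fixed $e\neq0$. ∎

### 2.3 Two estimates for the expansion coefficient

We use Frenkel's formula [5] in the form given in [6, Corollary 2.3]:
$$
D(\rho\|\sigma)=\int_1^\infty\Big(\frac1s\operatorname{tr}(\rho-s\sigma)_++\frac1{s^2}\operatorname{tr}(\sigma-s\rho)_+\Big)\,ds.\tag{2}
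$$
The first estimate evaluates the test states from the proof of [1, Theorem 3.1] to first order.

**Lemma 2.2.** *For every unit vector $\psi\in A$ there is an operator $\tau_\psi\ge0$ supported on $F(\psi)$ such that*
$$
[\psi]\otimes\tau_\psi\le J,\qquad \operatorname{tr}\tau_\psi\ge\check\eta_{\mathcal N}.
$$
*In particular $\tau_\psi\le\omega(\psi)$, and $\check\eta_{\mathcal N}=0$ if some fibre is zero. If $\dim F(\psi)=1$ and $\varphi$ is a unit vector with $W\varphi\in\psi\otimes F(\psi)$, then $\operatorname{tr}\tau_\psi=\|W\varphi\|^2$.*

*Proof.* Let $\rho=(I-[\psi])/(d-1)$, $\alpha=\mathcal N(\rho)$ and $\beta=\mathcal N([\psi])$. Let $\Pi$ be the projection onto $\ker\alpha$. Since
$$
(d-1)\langle\varphi|\alpha|\varphi\rangle=\|((I-[\psi])\otimes I)W\varphi\|^2,
$$
this kernel is $W^{-1}(\psi\otimes F(\psi))$. Hence $W\Pi W^\dagger=[\psi]\otimes\tau_\psi$ for some $\tau_\psi\geq 0$ supported on $F(\psi)$. We have $W\Pi W^\dagger\le J$ and $\operatorname{tr}\tau_\psi=\operatorname{tr}\Pi\beta$. The last assertion of the lemma is the case $\Pi=[\varphi]$.

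It remains to prove $\check\eta_{\mathcal N}\le\operatorname{tr}\Pi\beta$. For $x>0$,
$$
\operatorname{tr}(\beta-x\alpha)_+=\max_{0\le Z\le I}\operatorname{tr}Z(\beta-x\alpha)\in[\operatorname{tr}\Pi\beta,\,1].
$$
A maximizer satisfies $\operatorname{tr}Z\alpha\le1/x$, so every limit point of maximizers as $x\to\infty$ is at most $\Pi$. Therefore $\operatorname{tr}(\beta-x\alpha)_+\to\operatorname{tr}\Pi\beta$.

Put $\sigma_\varepsilon=(1-\varepsilon)\rho+\varepsilon[\psi]$, so that $D(\rho\|\sigma_\varepsilon)=-\log(1-\varepsilon)$. Apply (2) to $\alpha$ and $\mathcal N(\sigma_\varepsilon)$. The first trace is at most $\varepsilon$ and vanishes for $s\ge1/(1-\varepsilon)$, so it contributes $O(\varepsilon^2)$. The second trace equals $\varepsilon\operatorname{tr}(\beta-x\alpha)_+$ with $x=(s-1+\varepsilon)/\varepsilon$. By dominated convergence, $D(\alpha\|\mathcal N(\sigma_\varepsilon))/\varepsilon\to\operatorname{tr}\Pi\beta$. ∎

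The second estimate passes from positive parts to relative entropy, as was done for contraction coefficients in [6].

**Lemma 2.3.** *Suppose that for every projection $P$ on $A$ there is an operator $T$ supported on $\operatorname{ran}P\otimes E$ with $0\le T\le J$ and $\operatorname{tr}_ET\ge cP$. Then $\check\eta_{\mathcal N}\ge c$.*

*Proof.* Let $X$ be Hermitian and let $P$ be the support projection of $X_+$. Since $0\le T\le WW^\dagger$, we can write $T=WZW^\dagger$ with $0\le Z\le I$. Then
$$
\operatorname{tr}\mathcal N(X)_+\ge\operatorname{tr}Z\mathcal N(X)=\operatorname{tr}\big((\operatorname{tr}_ET)X_+\big)\ge c\operatorname{tr}X_+ .
$$
Insert this in (2). ∎

## 3 Impossibility of improving on erasure below output dimension $2d-1$

In this section we prove Theorem 1.1, together with its version for tensor powers.

**Theorem 3.1.** *If $d_B\le2d-2$, then $\check\eta_{\mathcal N^{\otimes n}}=p(\mathcal N)^n$ for every $n\ge1$.*

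This contains the no-go theorem of [1]. Indeed, if $d_B\le d$ and $p(\mathcal N)>0$, then $S=A\otimes e$ for a unit vector $e$. Hence $J=I\otimes[e]$ and $\mathcal N$ is unitary.

The main ingredient is a count of dimensions. Put $r_0=\dim E$ and
$$
r_j=\min_{a_1,\dots,a_j\in A}\dim F(a_1,\dots,a_j),\qquad c_j=r_{j-1}-r_j\qquad(1\le j\le d).
$$
The space $F(a_1,\dots,a_j)$ is the kernel of a matrix that depends linearly on $(a_1,\dots,a_j)$, so the minimum is attained generically. In particular $r_d=\dim E_0$. Moreover, there is a basis $a_1,\dots,a_d$ of $A$ in which, for each $j$, every set of $j$ vectors attains $r_j$. We call it a *generic basis*.

**Lemma 3.2.**

(a) $c_1\ge c_2\ge\dots\ge c_d\ge0$.

(b) $d_B\ge d\,r_1+(d-1)c_2$.

(c) *If $p(\mathcal N)=0$ and $1\le k<d$, then $r_k=c_{k+1}+\dots+c_d$ and $d_B\ge c_{k+1}\big((k+1)d-1\big)$.*

*Proof.* Fix a generic basis.

(a) Clearly $c_j\ge0$. For $j<d$, the spaces $F(a_1,\dots,a_{j-1},a_j)$ and $F(a_1,\dots,a_{j-1},a_{j+1})$ have dimension $r_j$. They lie in a space of dimension $r_{j-1}$ and intersect in dimension $r_{j+1}$. So $2r_j-r_{j+1}\le r_{j-1}$, which is $c_{j+1}\le c_j$.

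(b) Let $E_j$ be the space of last coefficients $e_j$ of the vectors $\sum_{i\le j}a_i\otimes e_i$ that lie in $S$. Then $\dim S=\sum_{j=1}^d\dim E_j$ and $E_1=F(a_1)$.

For $j\ge2$, the space $E_j$ contains $F(a_j)$, and it contains $F(a_1+ta_j)$ for all $t\ne0$. For small $t$ the latter spaces have dimension $r_1$. Any limit point of them in the Grassmannian, as $t\to0$, is an $r_1$-dimensional subspace of $F(a_1)$, hence equals $F(a_1)$. Thus $E_j\supseteq F(a_1)+F(a_j)$, and $\dim E_j\ge2r_1-r_2=r_1+c_2$. Summing over $j$ gives (b).

(c) By Lemma 2.1 we have $r_d=0$, which gives the formula for $r_k$. By (a), $r_1\ge k\,c_{k+1}$ and $c_2\ge c_{k+1}$. Now apply (b). ∎

*Proof of Theorem 3.1.* By (1), we need only show $\check\eta_{\mathcal N^{\otimes n}}\le p(\mathcal N)^n$. If $r_1=0$, then $\check\eta_{\mathcal N^{\otimes n}}\le\check\eta_{\mathcal N}=0$ by Lemma 2.2.

Otherwise, Lemma 3.2(b) forces $r_1=1$ and $c_2=0$, and (a) gives $\dim E_0=r_d=1$. Take $e$ and $G$ as in Lemma 2.1. For a generic unit vector $\psi$ we have $F(\psi)=\mathbb Ce$. Since
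$$
S^{\otimes n}\cap(\psi\otimes E)^{\otimes n}=\big(S\cap(\psi\otimes E)\big)^{\otimes n},
$$
the fibre of $\mathcal N^{\otimes n}$ at $\psi^{\otimes n}$ is $\mathbb Ce^{\otimes n}$. Lemma 2.2 with $\varphi=(G\psi/\|G\psi\|)^{\otimes n}$ gives $\check\eta_{\mathcal N^{\otimes n}}\le\|G\psi\|^{-2n}$. Generic vectors are dense, so $\check\eta_{\mathcal N^{\otimes n}}\le\|G\|^{-2n}\le p(\mathcal N)^n$. ∎

## 4 Upper bounds for channels that are not probabilistically reversible

### 4.1 One-dimensional fibres

**Proposition 4.1.** *If $p(\mathcal N)=0$ and $r_1=1$, then $\check\eta_{\mathcal N}\le\max\{\frac12,\frac2{d+1}\}$.*

*Proof.* Write $\eta=\check\eta_{\mathcal N}$ and assume $\eta>0$. The map $e\mapsto a\otimes e \bmod S$ is a matrix with entries linear in $a$. Its kernel over the field of rational functions of $a$ is one-dimensional. Hence there is a non-zero homogeneous polynomial map $e:A\to E$ with $e(a)\in F(a)$ for all $a$.

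Choose such a map of least degree $\nu$. Then $\nu\ge1$ because $E_0=0$. The components of $e$ have no common factor, so the cone $\Sigma=\{a:e(a)=0\}$ has codimension at least two. For generic $a$ we have $F(a)=\mathbb Ce(a)$.

*Case 1: $\Sigma$ contains a unit vector $\psi_0$.* Put $\hat e=e/\|e\|$ outside $\Sigma$. Lemma 2.2 gives
$$
\eta\,[\hat e(\psi)]\le\omega(\psi)\tag{3}
$$
for generic unit $\psi$, and hence by continuity for all unit $\psi\notin\Sigma$. Let $f_1$ be a limit point of $\hat e(\psi)$ as $\psi\to\psi_0$.

The homogeneous polynomial $h(a)=\langle f_1,e(a)\rangle$ vanishes at $\psi_0$. Each irreducible component of $\{h=0\}$ has codimension at most one, so its points outside $\Sigma$ are dense in it. We can therefore approach $\psi_0$ by unit vectors in $\{h=0\}\setminus\Sigma$. This gives a second limit point $f_2$ of $\hat e$, orthogonal to $f_1$. By (3),
$$
2\eta\le\langle f_1|\omega(\psi_0)|f_1\rangle+\langle f_2|\omega(\psi_0)|f_2\rangle\le1 .
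$$

*Case 2: $\Sigma=\{0\}$.* Define $\varphi(a)=W^{-1}(a\otimes e(a))$. The maps $e$ and $\varphi$ are homogeneous of degrees $\nu$ and $\nu+1$ and vanish only at $0$. They induce holomorphic maps from $\mathbb P(A)$ to $\mathbb P(E)$ and to $\mathbb P(B)$. The second is an embedding, since it is composed of the graph of the first, the Segre embedding and $W^{-1}$.

Let $\theta_e$ and $\theta_\varphi$ be the pullbacks of the Fubini–Study forms, normalized to represent the hyperplane class. Then $\theta_\varphi$ is a Kähler form, and
$$
\int_{\mathbb P(A)}\theta_\varphi^{d-1}=(\nu+1)^{d-1},\qquad\int_{\mathbb P(A)}\theta_e\wedge\theta_\varphi^{d-2}=\nu(\nu+1)^{d-2}.
$$
Let $g$ be the trace of $\theta_e$ with respect to $\theta_\varphi$, so that $g\,\theta_\varphi^{d-1}=(d-1)\,\theta_e\wedge\theta_\varphi^{d-2}$. The mean of $g$ with respect to $\theta_\varphi^{d-1}$ is therefore
$$
\frac{(d-1)\nu}{\nu+1}\ge\frac{d-1}2.\tag{4}
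$$

We now bound $g$ at a generic unit vector $\psi$. Put $V=(\langle\psi|\otimes I)W$. Its squared Hilbert–Schmidt norm is $\operatorname{tr}\omega(\psi)=1$. Also $V\varphi(a)=\langle\psi,a\rangle e(a)$, so near $\psi$ the projective map of $e$ is that of $\varphi$ followed by $V$.

Let $\xi_0=\varphi(\psi)/\|\varphi(\psi)\|$. Lemma 2.2 gives $\|V\xi_0\|^2=\|W\xi_0\|^2\ge\eta$. Choose orthonormal vectors $\xi_1,\dots,\xi_{d-1}\perp\xi_0$ that represent the tangent space of the embedded $\mathbb P(A)$. Up to a common constant, the Fubini–Study length of a tangent vector $\xi$ at the line $\mathbb Cv$ is $\|\xi^\perp\|/\|v\|$, where $\xi^\perp$ is the component orthogonal to $v$. Hence
$$
g(\psi)\le\frac{\sum_{j\ge1}\|V\xi_j\|^2}{\|V\xi_0\|^2}\le\frac{1-\|V\xi_0\|^2}{\|V\xi_0\|^2}\le\frac1\eta-1 .
$$
Comparing with (4) gives $\eta\le2/(d+1)$. ∎

### 4.2 Two-dimensional fibres

**Proposition 4.2.** *If $p(\mathcal N)=0$, $r_1=2$ and $c_2=1$, then $d\ge3$. Moreover, $\check\eta_{\mathcal N}\le\frac34$ if $d=3$, and $\check\eta_{\mathcal N}\le\frac23$ if $d\ge4$.*

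*Proof.* We have $r_2=1$ and $r_d=0$. Thus $d\ge3$, and Lemma 3.2(a) gives $r_3=0$.

We first identify the fibres. Take a generic basis and put $E'=F(a_1)+F(a_2)$, which has dimension three. For generic $a$, the plane $F(a)$ meets each of $F(a_1)$ and $F(a_2)$ in a line. The two lines differ because $r_3=0$. So $F(a)\subseteq E'$.

Since $E_0=0$, there is a non-zero $\Phi\in A\otimes E'$ orthogonal to $S\cap(A\otimes E')$. Define an antilinear map $\Lambda:A\to E'$ by $\Lambda a=(\langle a|\otimes I)\Phi$. For generic $a$, the vector $\Lambda a$ is non-zero and orthogonal to $F(a)$, so
$$
F(a)=E'\cap(\Lambda a)^\perp .
$$
A vector of $E'$ orthogonal to the range of $\Lambda$ lies in all generic fibres, and hence in $E_0$. Thus $\Lambda$ is onto.

Let $\omega'(a)$ be the compression of $\omega(a)$ to $E'$. For generic unit $\psi$, the operator $\tau_\psi$ is at most $\omega'(\psi)$ and annihilates $\Lambda\psi$. Therefore
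$$
\check\eta_{\mathcal N}\le\operatorname{tr}\omega'(\psi)-\langle f|\omega'(\psi)|f\rangle,\qquad f=\frac{\Lambda\psi}{\|\Lambda\psi\|}.\tag{5}
$$
By continuity, (5) holds for every unit $\psi$ with $\Lambda\psi\ne0$. Note that $\operatorname{tr}\omega'(\psi)\le1$.

If $d\ge4$, take a unit vector $\psi_0\in\ker\Lambda$. Let $f\in E'$ be a unit eigenvector for the largest eigenvalue of $\omega'(\psi_0)$, and choose $\chi$ with $\Lambda\chi=f$. Apply (5) to the normalization of $\psi_0+t\chi$ and let $t\downarrow0$. We obtain $\check\eta_{\mathcal N}\le\frac23\operatorname{tr}\omega'(\psi_0)\le\frac23$.

If $d=3$, then $\Lambda$ is bijective. Write the compression of $J$ to $A\otimes E'$ as $\sum_j[v_j]$. The maps $M_jf=(\langle\Lambda^{-1}f|\otimes I)v_j$ are linear on $E'$, and $\omega'(\Lambda^{-1}f)=\sum_j[M_jf]$. For a uniformly random unit vector $f\in E'$, the standard second-moment formula gives
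$$
\mathbb E\,|\langle f,M_jf\rangle|^2=\frac{\operatorname{tr}M_j^\dagger M_j+|\operatorname{tr}M_j|^2}{12}\ge\frac14\,\mathbb E\,\|M_jf\|^2 .
$$
Summing over $j$, we find a unit vector $f$ with $\langle f|\omega'(\Lambda^{-1}f)|f\rangle\ge\frac14\operatorname{tr}\omega'(\Lambda^{-1}f)$. Applying (5) to the normalization of $\Lambda^{-1}f$ gives $\check\eta_{\mathcal N}\le\frac34$. ∎

### 4.3 Channels with a reference system

**Proposition 4.3.** *If $p(\mathcal N)=0$, $1\le k<d$ and $c_{k+1}\le k$, then*
$$
\check\eta_{\mathrm{id}_k\otimes\mathcal N}\le1-\frac1{5r_1+1}.
$$

*Proof.* Write $\eta=\check\eta_{\mathrm{id}_k\otimes\mathcal N}$ and $t=1-\eta$. Recall that $\check\eta_{\mathcal N}\ge\eta$.

*Step 1: the vectors of $E$ that are orthogonal to some fibre of $\mathrm{id}_k\otimes\mathcal N$ are dense.* For $a_i\in A$ and $\Phi_i\in S^\perp$, put
$$
\Gamma(a_1,\dots,a_k,\Phi_1,\dots,\Phi_k)=\sum_{i=1}^k(\langle a_i|\otimes I)\Phi_i\in E .
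$$
This vector is orthogonal to $F(a_1,\dots,a_k)$. The map $\Gamma$ is a complex polynomial in the coordinates of $\bar a_i$ and $\Phi_i$. Its image is therefore dense if its differential is onto at one point. A vector $e$ is orthogonal to the image of the differential exactly when
$$
e\in F(a_1,\dots,a_k)\quad\text{and}\quad A\otimes e\perp\Phi_i\ \text{ for all }i.\tag{6}
$$

Take a generic basis $a_1,\dots,a_d$, and let $\pi$ be the orthogonal projection onto $S^\perp$. For $j>k$, the space
$$
Q_j=\pi\big(a_j\otimes F(a_1,\dots,a_{j-1})\big)
$$
has dimension $c_j\le k$. So for generic $\Phi_1,\dots,\Phi_k\in S^\perp$, no non-zero vector of any $Q_j$ is orthogonal to all the $\Phi_i$.

Suppose $e$ satisfies (6) for this choice. If $e\in F(a_1,\dots,a_{j-1})$ for some $j>k$, then $\pi(a_j\otimes e)$ lies in $Q_j$ and is orthogonal to all the $\Phi_i$. It is therefore zero, which means $e\in F(a_j)$. By induction $e\in E_0=0$. Thus the differential is onto.

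*Step 2: a bound on the least eigenvalue.* For a unit vector $f\in E$, let $Y=(I\otimes\langle f|)J(I\otimes|f\rangle)$. Denote its largest and least eigenvalues by $\lambda$ and $\mu$.

Suppose $f$ is in the image of $\Gamma$. Then $f\perp F(a_1,\dots,a_k)$ for some unit vector $\Psi=\sum_i|i\rangle\otimes a_i$. By Lemma 2.2 for $\mathrm{id}_k\otimes\mathcal N$, the operator $\sum_i\omega(a_i)-\tau_\Psi$ is positive with trace at most $t$, and $\tau_\Psi f=0$. Hence
$$
\mu\le\sum_i\langle a_i|Y|a_i\rangle=\Big\langle f\Big|\sum_i\omega(a_i)-\tau_\Psi\Big|f\Big\rangle\le t .
$$
The image of $\Gamma$ is a dense cone, so $\mu\le t$ for every unit $f$.

*Step 3: a bound on the largest eigenvalue.* Let $\psi,\chi\in A$ be orthonormal. The operator $J-[\psi]\otimes\tau_\psi$ is positive, and its expectation in $\psi\otimes f$ is at most $t$. The Cauchy–Schwarz inequality for this operator gives
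$$
|\langle\chi|Y|\psi\rangle|^2\le t\,\langle\chi|Y|\chi\rangle .
$$
Take $\psi,\chi=(v_+\pm v_-)/\sqrt2$, where $v_\pm$ are orthonormal eigenvectors for $\lambda$ and $\mu$. Then $(\lambda-\mu)^2\le2t(\lambda+\mu)$. If $\lambda>5t$, then since $\mu\le t$ the left side exceeds $\frac{16}{25}\lambda^2$ and the right side is below $\frac{12}{25}\lambda^2$. Hence $\lambda\le5t$.

This holds for every unit $f$, so $\omega(\psi)\le5tI$ for every unit $\psi$. For generic $\psi$, the operator $\tau_\psi\le\omega(\psi)$ has rank at most $r_1$. Thus $\eta\le\operatorname{tr}\tau_\psi\le5r_1(1-\eta)$, as claimed. ∎

## 5 Examples of channels at the thresholds

We specify each channel by its operator $J$ and apply Lemma 2.3 to $\mathrm{id}_k\otimes\mathcal N$. Let $R=\mathbb C^k$. For a projection $P$ on $R\otimes A$, let $\Delta_P$ be the projection onto $(P\otimes I)(R\otimes S^\perp)$. Then
$$
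\Pi_P=P\otimes I-\Delta_P
$$
is the projection onto $(\operatorname{ran}P\otimes E)\cap(R\otimes S)$. In particular $\Pi_P\le I_R\otimes\Pi_S$, where $\Pi_S$ is the projection onto $S$.

### 5.1 Channels from a maximally entangled vector

**Proposition 5.1.** *For $2\le m\le d$ there is a channel $\mathcal N$ with $m$ Kraus operators, $d_B=md-1$ and $p(\mathcal N)=0$ such that, for $1\le k<m$,*
$$
\check\eta_{\mathrm{id}_k\otimes\mathcal N}\ge\gamma(m-k),\qquad\gamma=\begin{cases}1/m,&m<d,\\ m/(m^2-1),&m=d.\end{cases}
$$

*Proof.* Let $E=\mathbb C^m$ and $\Phi=m^{-1/2}\sum_{i=1}^m|i\rangle\otimes|i\rangle$. Let $P_m$ be the projection onto the first $m$ basis vectors of $A$. Define
$$
J=\frac1m\big(I-[\Phi]\big)+\frac1{m(m^2-1)}\big(P_m\otimes I-[\Phi]\big).
$$
The two terms are positive, with partial traces $I-P_m/m^2$ and $P_m/m^2$. So $J$ defines a channel, with $S=\Phi^\perp$ of dimension $md-1$. If $A\otimes e\perp\Phi$, then $e=0$. Hence $p(\mathcal N)=0$.

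We have $J\ge\gamma\Pi_S$, so $T=\gamma\Pi_P$ satisfies $0\le T\le I_R\otimes J$. The projection $\Delta_P$ has rank at most $k$. Thus $\operatorname{tr}_E\Delta_P$ has trace at most $k$, and it is supported on $\operatorname{ran}P$. It follows that
$$
\operatorname{tr}_ET=\gamma\,(mP-\operatorname{tr}_E\Delta_P)\ge\gamma(m-k)P,
$$
and Lemma 2.3 applies. ∎

For $m=d=2$ this channel is the Bužek–Hillery cloner [13], with the symmetric subspace of the two clones as its output.

### 5.2 Channels from singular matrices

**Proposition 5.2.** *Let $1\le k<d$ and $\delta>0$. There is a channel $\mathcal N$ with $(k+1)^2$ Kraus operators and $d_B=(k+1)^2d-(k+1)$ such that*
$$
\check\eta_{\mathrm{id}_k\otimes\mathcal N}\ge1-\delta,\qquad\check\eta_{\mathrm{id}_{k+1}\otimes\mathcal N}=0,\qquad p(\mathcal N)=0 .
$$

*Proof.* Let $E$ be the space of $(k+1)\times(k+1)$ matrices with the Hilbert–Schmidt inner product. Put $m=(k+1)^2$ and $e_0=I/\sqrt{k+1}$. Fix $\varepsilon\in(0,1)$, and let $L$ be the invertible linear map on $E$ that multiplies $e_0$ by $\varepsilon/\sqrt k$ and fixes the traceless matrices.

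A singular matrix $M\in E$ has rank at most $k$, so $|\operatorname{tr}M|^2\le k\|M\|^2$. Equivalently, $|\langle e_0,M\rangle|^2\le k\|M^\circ\|^2$, where $M^\circ$ is the traceless part. Hence
$$
|\langle e_0,LM\rangle|\le\varepsilon\|LM\|\qquad\text{for every singular }M.\tag{7}
$$

*The subspace.* Define $S$ by
$$
S^\perp=\{\Phi_x:\ x\in\mathbb C^{k+1}\},\qquad\Phi_x=\sum_{j=1}^{k+1}|j\rangle\otimes L\big(|j\rangle\langle x|\big).
$$
Then $\dim S=md-(k+1)$. The matrices $L(|j\rangle\langle x|)$ span $E$, so $F(|1\rangle,\dots,|k+1\rangle)=0$. By Lemmas 2.1 and 2.2, every channel with this $S$ has $p(\mathcal N)=0$ and $\check\eta_{\mathrm{id}_{k+1}\otimes\mathcal N}=0$.

Write $H=I\otimes[e_0]$, on $A\otimes E$ or on $R\otimes A\otimes E$. A vector of $R\otimes S^\perp$ has the form $\sum_{i=1}^k|i\rangle\otimes\Phi_{x_i}$. It lies in $R\otimes A\otimes L(U)$, where
$$
U=\Big\{\sum_{i=1}^k|y_i\rangle\langle x_i|:\ y_i\in\mathbb C^{k+1}\Big\}
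$$
is a linear space of singular matrices. Its image $w$ under $P\otimes I$ lies in $R\otimes A\otimes L(U)$ as well. Expanding $w$ in an orthonormal basis of $R\otimes A$ and using (7) gives $\|Hw\|\le\varepsilon\|w\|$. Thus
$$
\|H\Delta_P\|\le\varepsilon\qquad\text{for every projection }P.\tag{8}
$$
Since $H$ commutes with $P\otimes I$, it follows that $\|H\Pi_Pv\|\le\|Hv\|+\varepsilon\|v\|$ for all $v$. Squaring gives
$$
\Pi_PH\Pi_P\le(1+\varepsilon)(H+\varepsilon I).\tag{9}
$$

*The channel.* Let $J_0=\Pi_S(H+\varepsilon I)\Pi_S$, which has range $S$. By (9) with $P=I$, we have $J_0\le(1+\varepsilon)H+3\varepsilon I$. Hence $\operatorname{tr}_EJ_0\le\beta I$ with $\beta=1+4m\varepsilon$.

Take a spectral decomposition $I-\beta^{-1}\operatorname{tr}_EJ_0=\sum_it_i[\psi_i]$, with $t_i\ge0$. Every fibre has codimension at most $k+1<m$, so there are unit vectors $f_i\in F(\psi_i)$. Put
$$
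J=\beta^{-1}J_0+\sum_it_i[\psi_i\otimes f_i].
$$
Then $J\ge0$, $\operatorname{tr}_EJ=I$ and $\operatorname{ran}J=S$. Let $\mathcal N$ be the corresponding channel.

*The expansion coefficient.* Let $T=\Pi_PH\Pi_P/((1+\varepsilon)\beta)$. Compressing (9) to $R\otimes S$ gives $0\le T\le I_R\otimes J$.

The operator $C=(I\otimes\langle e_0|)\Pi_P(I\otimes|e_0\rangle)$ is supported on $\operatorname{ran}P$, and $C\ge(1-\varepsilon^2)P$ by (8). Keeping only the $e_0$ term of the partial trace, we get
$$
\operatorname{tr}_E(\Pi_PH\Pi_P)\ge C^2\ge(1-\varepsilon^2)^2P.
$$
By Lemma 2.3,
$$
\check\eta_{\mathrm{id}_k\otimes\mathcal N}\ge\frac{(1-\varepsilon^2)^2}{(1+\varepsilon)(1+4m\varepsilon)},
$$
which tends to $1$ as $\varepsilon\to0$. ∎

### 5.3 Optimality of the examples

*Proof of Theorem 1.2.* For the lower bounds, take $k=1$. Proposition 5.1 with $m=2$ has $d_B=2d-1$, and gives $2/3$ for $d=2$ and $1/2$ for $d\ge3$. With $m=3$ it has $d_B=3d-1$, and gives $3/4$ for $d=3$ and $2/3$ for $d\ge4$. Proposition 5.2 gives the last column.

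For the upper bounds, the first column is Theorem 3.1. Now let $p(\mathcal N)=0$ and $d_B\le4d-3$. If $r_1=0$, then $\check\eta_{\mathcal N}=0$. If $r_1=1$, then Proposition 4.1 bounds $\check\eta_{\mathcal N}$ by the entry in the second column.

Suppose $r_1\ge2$. Since $r_1=c_2+\dots+c_d$, Lemma 3.2(a) gives $c_2\ge1$. By Lemma 3.2(b), $r_1\ge3$ would give $d_B\ge4d-1$, and $c_2\ge2$ would give $d_B\ge4d-2$. So $r_1=2$, $c_2=1$ and $d_B\ge3d-1$. Proposition 4.2 shows that $d\geq 3$ and bounds $\check\eta_{\mathcal N}$ by the entry in the third column. ∎

*Proof of Theorem 1.3.* The lower bounds are Proposition 5.1 with $m=k+1$, and Proposition 5.2.

Let $p(\mathcal N)=0$. If $d_B<b_k$, then Lemma 3.2 gives $c_{k+1}=0$ and hence $r_k=0$. So $\mathrm{id}_k\otimes\mathcal N$ has a zero fibre, and its expansion coefficient vanishes.

If $d_B<(k+1)b_k$, then Lemma 3.2(c) gives $c_{k+1}\le k$, and Lemma 3.2(b) gives $r_1\le(k+1)^2-1$. Proposition 4.3 yields the stated bound. ∎

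**Remark 5.3.** If $\mathcal N$ has $m$ Kraus operators and $p(\mathcal N)=0$, then $\dim S\le md-1$. Our examples therefore also settle the question for bounded Kraus rank and unrestricted output dimension. For Kraus rank at most $2$, $3$ and $4$, the suprema of $\check\eta_{\mathcal N}$ subject to $p(\mathcal N)=0$ are the last three columns of the table, in that order.

## 6 Application: reverse inequalities that survive tensorization

Whether reverse inequalities tensorize is one of the questions raised in [1, Section 7]. For the expansion coefficient of a single channel, positivity on tensor powers is governed by $p(\mathcal N)$.

**Proposition 6.1.** *The following are equivalent:*

(i) $p(\mathcal N)>0$;

(ii) $\check\eta_{\mathcal N^{\otimes n}}>0$ *for all* $n$;

(iii) $\check\eta_{\mathcal N\otimes\mathcal N}>0$;

(iv) $\check\eta_{\mathrm{id}_d\otimes\mathcal N}>0$.

*Proof.* By (1), (i) implies (ii), which contains (iii). Data processing shows that (iii) implies (iv). The fibre of $\mathrm{id}_d\otimes\mathcal N$ at a maximally entangled vector is $E_0$, so (iv) implies (i) by Lemmas 2.2 and 2.1. ∎

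Combining this with Theorem 1.2 gives a sharp test that involves only one use of the channel.

**Corollary 6.2.** *If $\check\eta_{\mathcal N}>\kappa_1(d,d_B)$, then there is $p>0$ such that $\check\eta_{\mathrm{id}_k\otimes\mathcal N^{\otimes n}}\ge p^n$ for all $k$ and $n$. The constant $\kappa_1(d,d_B)$ cannot be lowered. In particular, for every $d\geq 2$ there are channels with $d_B=4d-2$ for which $\check\eta_{\mathcal N}$ is arbitrarily close to $1$ and $\check\eta_{\mathcal N\otimes\mathcal N}=0$.*

For example, a channel from a qubit to at most five levels with $\check\eta_{\mathcal N}>2/3$ obeys a reverse inequality on every tensor power. With six levels, no constant below $1$ guarantees this.

**Remark 6.3.** The complete coefficient of [1, Definition 7.1], taken relative to the identity channel, is $\check\eta^{cb}_{\mathcal N,\mathrm{id}}=\inf_{\rho_{VA}}I(V;B)/I(V;A)$. Degrading to an erasure channel shows that it is at least $p(\mathcal N)$. It is at most $\check\eta_{\mathcal N}$, because for $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$ the ensemble with weights $\lambda,1-\lambda$ on $\rho,\sigma$ has mutual information $\lambda D(\rho\|\sigma)+O(\lambda^2)$. So Theorem 3.1 also gives $\check\eta^{cb}_{\mathcal N,\mathrm{id}}=\check\eta_{\mathcal N}=p(\mathcal N)$ whenever $d_B\le2d-2$.

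## 7 Conclusion and Open Problems

Once erasure is accounted for, the no-go theorem of [1] extends to $d_B\le2d-2$ and no further. Beyond that range, we determined the supremum of the expansion coefficient over channels that are not probabilistically reversible, for all input and output dimensions. Three questions remain.

**Intermediate values with a reference system.** For $2\le k<d$, Theorem 1.3 locates the first and last jumps of $\kappa_k(d,\cdot)$ but gives only bounds between them. We do not know the exact values there.

**Small positive reversal probability.** Theorems 1.2 and 1.3 concern the exact condition $p(\mathcal N)=0$, and make no assertion when $p(\mathcal N)$ is small but positive. It would be interesting to find the joint range of $p(\mathcal N)$ and $\check\eta_{\mathcal N}$ for $d_B\ge2d-1$.

**Pairs of channels.** The relative coefficient $\check\eta_{\mathcal N,\mathcal M}$ of [1] is positive whenever $\mathcal N$ can simulate $\mathcal M$ with a fixed positive probability. Our results treat $\mathcal M=\mathrm{id}$. One can ask which other channels $\mathcal M$ have a range of output dimensions in which the converse holds.
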